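# HIERARCHY IDENTIFICATION BEYOND ADDITIVE SIGNATURES IN DUAL NON-IID TIME SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In dual non-IID time series, each sequence has a fixed environment and switches among states shared by all environments. This hierarchy is known to be identifiable when environments translate a common template of state signatures. We ask what else an environment may do to the template, and answer for every group of $C^2$ diffeomorphisms that contains the translations. The smallest number of states at which identification fails equals the smallest order of a nontrivial root of unity among the eigenvalues of the group's Jacobians. It is therefore prime or infinite. We then classify the groups for which alignment tolerates errors proportional to the separation between states. Beyond translations, such a group can apply one scalar-indexed gain or one increasing distortion of a single coordinate, and nothing more. For these groups, logarithmically many observations per state suffice. For every other group, there is a number of states at which the minimax alignment error is at least $1/2$, at every sample size and signal-to-noise ratio. This includes identifiable classes such as coordinatewise gains and monotone triangular maps in dimension at least two.

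## 1 INTRODUCTION

A long switching sequence reveals its recurrent states only up to a relabeling. When sequences come from different environments, these local labels must be matched. Anonymous (2026) solves this problem by assuming additive signatures: state $r$ in environment $e$ has signature $b_e+w_r$. A translation cannot permute a finite set nontrivially, so the matching is unique.

Additivity excludes every interaction between environment and state. A participant whose heart rate responds more strongly to all activities already violates it. Some restriction is needed, however, because an environment that can rotate the template can exchange two states. How far can additivity be relaxed?

We study this question for groups of environment effects. The difficulty is that a permutation of states is a global property of a nonlinear map, and derivatives of a single map do not detect it. The main observation is that translations remove this difficulty. In a group containing them, every finite difference is reproduced by a Jacobian, and every Jacobian is reproduced exactly on any sufficiently short difference in a given direction.

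Earlier work proves uniqueness for particular classes, notably monotone triangular maps (Xi & Bloem-Reddy, 2023), or expresses the ambiguity as a symmetry group (Braun et al., 2026; Xu & Kanan, 2026). Galstyan et al. (2026) recover noisy matchings under an unknown translation and common gain. To our knowledge, neither the identifying groups nor the noise-tolerant groups have been classified. Appendix A discusses this work further. Our contributions are:

- We give a necessary and sufficient spectral condition for hierarchy identification at every bound on the number of states. The group may be infinite-dimensional, disconnected, or not closed.
- We list all groups with a uniform noise margin. Unlike exact identification, such a margin forces the signatures to be additive apart from one parameter or one coordinate.
- We derive a finite-sample dichotomy for state alignment.

## 2 IDENTIFYING THE HIERARCHY FROM DEFORMED SIGNATURES

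### 2.1 Problem Setup

**Setting.** Sequence $n$ has an environment $E_n\in[K_E]$, a static context $S_n$, and a Markov chain of states in $[K_R]$. Let $\mu_{e,r,s}$ be the observed transition kernel in environment $e$, state $r$, and context $s$. Labels and both cardinalities are unknown. Every environment occurs in some sequence.

**Condition A (Within-sequence recovery).** The law of each sequence determines its $K_R$ kernels and its state transition matrix, up to a relabeling that may depend on the sequence.

Anonymous (2026, Lemma D.4) gives sufficient conditions for this. We take it as given and study the step across sequences.

An *effect group* is a group $G$ of $C^2$ diffeomorphisms of $\mathbb R^d$ containing every translation $\tau_b:x\mapsto x+b$. The group is a known model class, and the elements used by the environments are unknown.

**Assumption 1 (Deformed signatures).** A fixed functional $\Gamma$ satisfies
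$$\Delta_{e,r}:=\Gamma(\mu_{e,r,s})=g_e(w_r),\qquad g_e\in G,\quad w_r\in\mathbb R^d. \tag{1}$$
The points $w_r$ are distinct, and different environments have different labeled rows $(\Delta_{e,r})_r$.

Thus sequence $n$ reveals the unordered row $\mathcal Q_n=g_{E_n}(\mathcal W)$, where $\mathcal W=\{w_r\}_r$. The additive model is the case in which $G$ contains only translations.

**Identification convention.** Call $G$ *$K$-identifying* if any two representations (1) with at most $K$ states and the same rows $\mathcal Q_n$ have the same assignments $E_n$ and array $\Delta$, up to one permutation of environments and one of states. Condition A then identifies the kernels and transition matrices under these same permutations. Let $K^\star(G)$ be the least $K$ for which $G$ is not $K$-identifying, with $\min\varnothing=\infty$.

**Gaussian example.** Any array $\Delta$ is realized by $X_{n,t}=\Delta_{E_n,R_{n,t}}+\sigma\varepsilon_{n,t}$, with standard Gaussian noise and $\Gamma$ the conditional mean. Use a stationary chain with transition matrix $\frac12I+\frac1{2K_R}\mathbf 1\mathbf 1^\top$. The law of a sequence then depends only on its unordered row, so ambiguity of rows is ambiguity of the full observed laws.

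### 2.2 Spectral Hierarchy Recovery

Define the *Jacobian group*
$$H:=\{Dg(x):g\in G,\ x\in\mathbb R^d\}.$$
An eigenvalue has *order* $k$ if it is a primitive $k$th root of unity.

**Theorem 1 (Spectral criterion).** *For every effect group,*
$$K^\star(G)=\min\{k\ge2:\text{ some }A\in H\text{ has an eigenvalue of order }k\}. \tag{2}$$
*In particular, $K^\star(G)$ is prime or infinite. The hierarchy is identified for all cardinalities exactly when no Jacobian has a root of unity other than $1$ as an eigenvalue.*

*Proof sketch.* Identification fails exactly when some effect has a short periodic orbit. The correspondence between differences and Jacobians shows that two points can be exchanged exactly when $-1$ is an eigenvalue. Without that eigenvalue, $G$ acts on each irreducible block either affinely or by permuted coordinatewise maps. Odd periods can be read off in these blocks and lifted to $\mathbb R^d$. Appendices B and C give the proof.

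**Corollary 1 (Connected effects).** *If $H$ is path-connected, then $K^\star(G)\in\{2,\infty\}$. The value is infinite exactly when there are linear coordinates $x=(x_1,\dots,x_\ell)$, with each block in $\mathbb R$ or $\mathbb C$, with the following property. The $j$th block of every $g\in G$ depends only on $x_j,\dots,x_\ell$, and with the later blocks fixed it is*

- *an increasing function of $x_j$, for a real block;*
- *a spiral $x_j\mapsto e^{(1+i\omega_j)a}x_j+b$ with $a\in\mathbb R$, for a complex block, where the real number $\omega_j\ne0$ depends only on $G$.*

## 3 FROM EXACT ROWS TO ESTIMATED ROWS

### 3.1 Groups with a Noise Margin

Signatures estimated from finite sequences contain errors. One would like alignment to succeed whenever these errors are small compared with the distances between states.

A *$G$-pair* $(x,y)$ consists of distinct points $x_1,\dots,x_K$ and their images $y_r=g(x_r)$ under some $g\in G$. Up to a translation of one row, these are the labeled rows of two environments. Let $\delta(x,y)$ be the smallest distance between two points of the same row.

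We say that $G$ has *margin $c>0$ at $K$* if, for all $G$-pairs $(x,y),(x',y')$ of size $K$ and all permutations $\pi$,
$$\max_r\max\{|x_r-x'_r|,\ |y_r-y'_{\pi r}|\}\le c\,\delta(x,y)\quad\Longrightarrow\quad\pi=\mathrm{id}. \tag{3}$$
The existence of a margin does not depend on the norm.

**Theorem 2 (Margin classification).** *For an effect group $G$, the following are equivalent.*

1. *$G$ has a positive margin at every $K$.*
2. *$G$ has one positive margin valid for all $K$.*
3. *In suitable linear coordinates $(u,z)\in\mathbb R^{d-k}\times\mathbb R^k$, with $0\le k\le d$, $G$ is contained in one of the following groups.*
   - ***One monotone coordinate:*** *$k=1$, and the maps are $(u,z)\mapsto(u+b,\phi(z))$ with $\phi$ increasing.*
   - ***One gain:*** *the maps are $(u,z)\mapsto(u+b,L^tz+b')$. Here $L$ is a fixed real matrix whose eigenvalues all have modulus greater than $1$. Either $t\in\mathbb Z$, or $t\in\mathbb R$ and $L^t=e^{tB}$ for a fixed real $B$.*

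*Proof sketch.* A margin prevents any Jacobian from strongly expanding one direction while strongly contracting another. Together with Theorem 1, this makes $\log|\det|$ injective on $H$. If $G$ is nonlinear, symmetry of second derivatives confines the non-additive part to one coordinate. If $G$ is affine, the closure of $H$ is isomorphic to a closed subgroup of $\mathbb R$. Appendix D gives the proof.

### 3.2 Finite-Sample Alignment

Consider two environments with $K$ states. Each state supplies $T$ independent observations from $\mathcal N(\Delta_{e,r},\sigma^2I)$. Observations are grouped by state within each environment, but the two labelings are unrelated. Let $\mathcal R(T,K,\rho)$ be the minimax probability of returning the wrong correspondence, over all $G$-pairs and known noise levels with $\delta(x,y)\ge\rho\sigma$.

**Corollary 2 (Sample-size dichotomy).** *If $G$ is listed in Theorem 2, with Euclidean margin $c$, then $\mathcal R(T,K,\rho)\le\epsilon$ whenever*
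$$T\ge\frac{8\,(d+2\log(2K/\epsilon))}{c^2\rho^2}.$$
*For every other effect group, there is a $K$ such that $\mathcal R(T,K,\rho)\ge1/2$ for all $T$ and $\rho$.*

Table 1: Examples for $d\ge2$, verified in Appendix E. Every group includes translations.

| Environment effects | $K^\star$ | Margin at every $K$ |
|---|---|---|
| Translations only | $\infty$ | Yes |
| Common positive gain | $\infty$ | Yes |
| Increasing distortion of one fixed coordinate | $\infty$ | Yes |
| Separate positive gain per coordinate | $\infty$ | No |
| Monotone triangular maps | $\infty$ | No |
| Matrices in $SL_d(\mathbb Z)$ congruent to $I$ modulo $3$ | $\infty$ | No |
| Coordinatewise increasing maps and cyclic coordinate shifts | Least prime factor of $d$ | No |
| Rigid motions | $2$ | No |

## 4 CONCLUSION

Among effect groups, additivity is far from necessary for population identification and close to necessary for uniformly reliable alignment. Like the additive theorem they extend, these results quantify over all templates. A group that fails our criteria may still identify a particular asymmetric template. Classes of bounded effects that are not closed under composition fall outside the classification. The sample bound concerns alignment after within-sequence segmentation, and we have not optimized its dependence on dimension.

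## APPENDIX

## A RELATED WORK

**Switching models.** Balsells-Rodas et al. (2024) and Hulsman et al. (2026) identify switching mechanisms up to permutation. Anonymous (2026) introduces the two-level setting and the reduction to unordered signature rows. Its hierarchy theorem is the case $H=\{I\}$ of Theorem 1.

**Identification through symmetries.** The principle that ambiguity consists of admissible symmetries appears in Xi & Bloem-Reddy (2023), Dance & Bloem-Reddy (2024), Braun et al. (2026), and Xu & Kanan (2026). Lemma B.1 is an elementary instance. Theorem 1 determines when those symmetries are trivial on every finite template. It includes the known triangular case and also covers groups with no triangular structure.

**Noisy matching.** Collier & Dalalyan (2016) obtain separation rates for matching noisy copies of a point set. Galstyan et al. (2026) allow an unknown map $x\mapsto ax+b$, with sharper dimension dependence than ours. Theorem 2 finds every effect group for which separation alone can guarantee recovery.

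**Mathematical tools.** Comparing Jacobian spectra with periodic orbits recalls the discrete Markus–Yamabe problem, which has counterexamples for single maps (Cima et al., 1999). Our rescaling homotopy is the smooth Alexander trick. The use of Brouwer's theorem follows the proof of Yamabe's theorem (Goto, 1969). Symmetric second derivatives form the first prolongation in the theory of $G$-structures (Kobayashi, 1972). Spiral weights are familiar from exponential solvable groups (Dixmier, 1957).

## B CYCLES, JACOBIANS, AND FINITE DIFFERENCES

**Proof roadmap.** We reduce identification to periodic orbits, construct a Lie group inside $H$, and use it to pass between Jacobians and differences.

A *$k$-cycle* is a periodic orbit with exactly $k$ points. We use four standard facts. See Knapp (2002) for the Lie theory and Yamabe (1950) for (F4).

- **(F1)** A real matrix Lie algebra $\mathfrak n$ generates a connected Lie subgroup $N$, taken with its own Lie topology. If $B(s,t)\in\mathfrak n$ is continuous, the solution of $\partial_sM=BM$, $M(0,t)=I$, is a continuous map into $N$ that is $C^1$ in $s$.
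- **(F2)** A nonsolvable real matrix Lie algebra contains a copy of $\mathfrak{sl}_2(\mathbb R)$ or $\mathfrak{su}(2)$.
- **(F3)** A solvable matrix Lie algebra has a common complex eigenvector.
- **(F4)** A path-connected subgroup of $GL_d(\mathbb R)$ is a connected Lie subgroup.

### B.1 Reduction to cycles

**Lemma B.1.** *$G$ is $K$-identifying exactly when no element has a $k$-cycle with $2\le k\le K$.*

*Proof.* Suppose there is no such cycle. Then any effect preserving a template of at most $K$ points fixes it pointwise. If $\mathcal Q_n=\mathcal Q_m$, this applies to $g_{E_m}^{-1}g_{E_n}$. The labeled rows therefore agree, and $E_n=E_m$. Thus the rows determine the partition and $K_E$, while $K_R=|\mathcal Q_n|$.

For a second representation of the same rows, each $f_n=\tilde g_{\tilde E_n}^{-1}g_{E_n}$ maps $\mathcal W$ onto $\widetilde{\mathcal W}$. Since $f_m^{-1}f_n$ fixes $\mathcal W$ pointwise, these bijections coincide. They give one state permutation.

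Conversely, let $\mathcal W$ be a nontrivial cycle of $g$, and let $b\ne0$. The two-environment models with effects $(\mathrm{id},\tau_b)$ and $(\mathrm{id},\tau_bg)$ have equal rows and different correspondences. □

### B.2 A Lie group of Jacobian variations

Let $G_0$ be the stabilizer of $0$. For $g\in G$, the map $g_x(v):=g(x+v)-g(x)$ belongs to $G_0$ and has derivative $Dg(x)$ at $0$. Hence $H=\{Dh(0):h\in G_0\}$ is a group. Define
$$\beta(g,x,u):=D^2g(x)[u,\cdot\,]\,Dg(x)^{-1},\qquad \mathfrak n:=\operatorname{span}\{\beta(g,x,u):g\in G,\ x,u\in\mathbb R^d\}.$$
The group $G$ is affine exactly when $\mathfrak n=0$. Otherwise, choose $g,x$ with $D^2g(x)\ne0$ and put $A=Dg(x)$. Then
$$S(u,v):=D^2g(x)[A^{-1}u,A^{-1}v]\quad\text{is nonzero and symmetric, with }S(u,\cdot)\in\mathfrak n. \tag{4}$$

**Lemma B.2.** *The space $\mathfrak n$ is a Lie algebra normalized by $H$. Its connected group $N$ lies in $H$, and $Dg(x)\in N\,Dg(0)$ for all $g,x$. There is a family $\Phi_t\in G_0$, $t\in\mathbb R^{\dim\mathfrak n}$, jointly $C^2$ and with $\Phi_0=\mathrm{id}$, such that $J(t):=D\Phi_t(0)$ is a local chart of $N$ at $I$.*

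*Proof.* With $A=Dh(g(x))$, the chain rule gives
$$\beta(hg,x,u)=\beta(h,g(x),Dg(x)u)+A\,\beta(g,x,u)A^{-1}.$$
By composing with translations, we can take $A$ to be any element of $H$. Thus $H$ normalizes $\mathfrak n$.

The curve $c(t)=Dg(x+tu)Dg(x)^{-1}$ lies in $H$ and solves $c'=\beta(g,x+tu,u)c$. For $B\in\mathfrak n$, differentiating $c(t)Bc(t)^{-1}$ at $0$ gives $[\beta(g,x,u),B]\in\mathfrak n$. So $\mathfrak n$ is a Lie algebra. By (F1), $c(t)\in N$, which gives the coset assertion.

Choose a basis $\beta(g^i,x_i,u_i)$ of $\mathfrak n$, and let $\Phi_t$ be the composition over $i$ of
$$g^i_{x_i+t_iu_i}\circ(g^i_{x_i})^{-1}. \tag{5}$$
Then $J(t)$ is the product of the corresponding curves $c_i(t_i)$. It is a $C^1$ map into $N$ with invertible derivative at $0$. Hence $H$ contains a neighborhood of $I$ in $N$, and so contains $N$. If $\mathfrak n=0$, take $\Phi=\mathrm{id}$. □

### B.3 Passing between differences and Jacobians

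**Lemma B.3 (Differences are given by Jacobians).** *For $h\in G_0$ and $v\in\mathbb R^d$, there is a continuous path $M:[0,1]\to N$ with $M(0)=I$ and*
$$h(sv)=s\,M(s)Dh(0)v. \tag{6}$$
*For a jointly $C^2$ family $h_t$, the paths can be chosen jointly continuous in $(s,t)$.*

*Proof.* Set $h^s(z)=\int_0^1Dh(\theta sz)z\,d\theta$. This equals $h(sz)/s$ for $s>0$ and $Dh(0)z$ for $s=0$. Each $h^s$ is a diffeomorphism of $\mathbb R^d$ with inverse $(h^{-1})^s$.

For $s>0$, the field $Y_s=(\partial_sh^s)\circ(h^s)^{-1}$ is $C^1$ and vanishes at $0$. Since $D_z\partial_sh^s(z)=D^2h(sz)[z,\cdot\,]$,
$$DY_s(y)=\beta(h,sz,z)\in\mathfrak n,\qquad z=(h^s)^{-1}(y).$$
The right side extends continuously to $s=0$. Therefore
$$B(s):=\int_0^1DY_s(\theta h^s(v))\,d\theta$$
is continuous on $[0,1]$, takes values in $\mathfrak n$, and satisfies
$$\partial_sh^s(v)=Y_s(h^s(v))=B(s)h^s(v)\qquad(s>0).$$
Let $M'=BM$ with $M(0)=I$. Then $M(s)^{-1}h^s(v)$ is constant, which proves (6). For a family $h_t$, the matrix $B$ is jointly continuous, so (F1) gives the last assertion. □

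**Lemma B.4 (Jacobians are realized by differences).** *Fix $A\in H$ and $v\in\mathbb R^d$. For every sufficiently small $s>0$, some $h\in G_0$ satisfies $h(sv)=sAv$.*

*Proof.* Choose $f\in G_0$ with $Df(0)=A$, and put $h_t=\Phi_tf$. Lemma B.3 gives
$$h_t(sv)=s\,M(s,t)J(t)Av,\qquad M(0,t)=I.$$
Fix a closed ball about $0$ inside the domain of the chart $J$. For small $s$, the chart coordinate $\psi_s(t)$ of $M(s,t)J(t)$ is defined and continuous on this ball. It converges uniformly to $t$ as $s\to0$. Thus $t\mapsto t-\psi_s(t)$ maps the ball into itself for small $s$. Brouwer's theorem gives a $t$ with $\psi_s(t)=0$, that is, $M(s,t)J(t)=I$. □

**Proposition B.5 (Two states).** *Some element of $G$ has a $2$-cycle exactly when some element of $H$ has eigenvalue $-1$.*

*Proof.* If $g$ exchanges $x$ and $x+v$ with $v\ne0$, then $g_x(v)=-v$. Equation (6) at $s=1$ gives $A\in H$ with $Av=-v$. Conversely, if $Av=-v\neq0$, Lemma B.4 gives $h\in G_0$ with $h(sv)=-sv$. Then $\tau_{sv}h$ exchanges $0$ and $sv$. □

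## C PROOFS OF HIERARCHY IDENTIFICATION

**Proof roadmap.** In Sections C.1 and C.2, assume that no element of $H$ has eigenvalue $-1$, and let $p$ be an odd prime. We settle irreducible actions first and then assemble the blocks.

### C.1 Irreducible blocks

**Lemma C.1.** *Let $\mathfrak a$ be a real matrix Lie algebra with $\exp\mathfrak a\subset H$. No element of $\mathfrak a$ has a nonzero purely imaginary eigenvalue, and $\mathfrak a$ is solvable.*

*Proof.* If $B$ has eigenvalue $i\omega\ne0$, then $e^{\pi B/\omega}$ has eigenvalue $-1$. Each algebra in (F2) contains $i$ times a standard Cartan element of its complexification $\mathfrak{sl}_2(\mathbb C)$. In a faithful representation, this element has eigenvalues in $i\mathbb Z$, not all zero. Hence neither algebra lies in $\mathfrak a$. □

**Lemma C.2 (Block structure).** *Suppose $H$ is irreducible on $\mathbb R^d$. Either $G$ is affine, or in some basis $N$ is the group of all positive diagonal matrices and $H$ permutes the coordinate axes.*

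*Proof.* Suppose $\mathfrak n\ne0$. By Lemma C.1 and (F3), the common complex eigenvectors of $\mathfrak n$ span a nonzero space. This space is invariant under $H$ and complex conjugation, so it is $\mathbb C^d$. Thus $\mathfrak n_{\mathbb C}$ is diagonal in a basis $e_1,\dots,e_d$.

Complexify the map $S$ in (4). For $i\ne j$, symmetry gives $S(e_i,e_j)\in\mathbb Ce_i\cap\mathbb Ce_j=\{0\}$. Since $S\ne0$, some $S(e_j,\cdot)$ is a nonzero multiple of a rank-one projection $P\in\mathfrak n_{\mathbb C}$.

Distinct rank-one projections in this diagonal algebra have product zero. If $\bar P\ne P$, then $i(P-\bar P)$ belongs to $\mathfrak n$ and has eigenvalue $i$, contradicting Lemma C.1. So $P$ is real.

The conjugates $APA^{-1}$, $A\in H$, lie in $\mathfrak n$, and their ranges span $\mathbb R^d$ by irreducibility. They are therefore the $d$ coordinate projections of a real basis. They span $\mathfrak n$, because $\dim\mathfrak n\le d$, and $H$ permutes them. □

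In the second case, Lemma B.2 gives $Dg(x)=D(x)\Sigma_g$. Here $D(x)$ is positive diagonal, and $\Sigma_g\in H$ is a signed permutation matrix independent of $x$. Each output coordinate of $g$ thus depends on one input coordinate, and $g\mapsto\Sigma_g$ is a homomorphism.

**Lemma C.3 (Cycles in a block).** *Suppose $H$ is irreducible.*

*(a) If an element of $G$ has a $p$-cycle, an element of $H$ has an eigenvalue of order $p$.*

*(b) If an element of $H$ has an eigenvalue of order $p$, there are $f\in G_0$ and $t_k\to0$ such that the maps $\Phi_{t_k}f$ have $p$-cycles shrinking to $0$.*

*Proof.* Suppose first that $G$ is affine. Center a $p$-cycle at its mean. On the span of the centered points, the linear part $A$ satisfies $A^p=I\ne A$, which proves (a). For (b), the real part of a suitable eigenvector lies on a $p$-cycle of the linear map, and so do its nonzero multiples.

Now consider the second case of Lemma C.2. For (a), let $g$ have a $p$-cycle, and let $m$ be the order of $\Sigma_g$. The map $g^m$ is coordinatewise increasing, so all its periodic points are fixed. Hence $p\mid m$, and $\Sigma_g^{m/p}\in H$ has an eigenvalue of order $p$.

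For (b), let $Dg(0)$ have an eigenvalue $\zeta$ of order $p$, and let $m$ be the order of $\Sigma_g$. Since $Dg(0)^m$ is positive diagonal, $\zeta^m=1$. So $H$ contains a signed permutation matrix $\Sigma$ of order $p$. As $p$ is odd, $\Sigma$ is not diagonal, and it cycles a set $\mathcal I$ of $p$ axes. Let $v$ span one of them.

Choose $f\in G_0$ with $Df(0)=\Sigma$, and put $h_t=\Phi_tf$. Each $h_t$ permutes the axes as $\Sigma$ does. The restriction of $h_t^p$ to $\mathbb Rv$ has derivative
$$\kappa(t)=\prod_{j\in\mathcal I}J(t)_{jj}$$
at $0$. Because $J$ is a chart of the positive diagonal group, every ball about $0$ contains $t_\pm$ with $\kappa(t_-)<1<\kappa(t_+)$. For all small $s>0$, the scalar coordinate of $h_t^p(sv)-sv$ has opposite signs at $t_-$ and $t_+$. It vanishes at some $t$ between them. Then $sv$ lies on a $p$-cycle of $h_t$. Shrinking the ball and $s$ proves (b). □

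### C.2 Assembling the blocks

Choose $H$-invariant subspaces $0=V_0\subset\dots\subset V_\ell=\mathbb R^d$ with irreducible quotients $U_j=V_j/V_{j-1}$. For $v\in V_j$,
$$g(x+v)-g(x)=\int_0^1Dg(x+\theta v)v\,d\theta\in V_j.$$
Thus $G$ permutes the cosets of every $V_j$. The maps with $g(0)\in V_j$ preserve $V_j$ and induce an effect group $G_j$ on $U_j$. Its Jacobian group $H_j$ is the image of $H$ on $U_j$. It is irreducible and has no eigenvalue $-1$.

**Proposition C.4 (Odd primes).** *An element of $G$ has a $p$-cycle exactly when an element of $H$ has an eigenvalue of order $p$.*

*Proof.* Given a $p$-cycle, conjugate by a translation so that it contains $0$. Let $j$ be least such that the cycle lies in $V_j$. Its image in $U_j$ is a nonconstant orbit of period dividing $p$, so it is a $p$-cycle in $G_j$. Lemma C.3(a) supplies the eigenvalue.

Conversely, let $j$ be least such that an element of $H_j$ has an eigenvalue of order $p$. Apply Lemma C.3(b) to $G_j$. Lift its map $f$, and the maps, points, and directions in (5), to $G$ and $V_j$. This gives a jointly $C^2$ family $h_t\in G_0$. Write $V=V_{j-1}$ and choose a splitting $V_j\cong U_j\oplus V$. On $V_j$,
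$$h_t(z,y)=(\bar h_t(z),F_t(z,y)).$$
For arbitrarily small $t$, the map $\bar h_t$ has arbitrarily small $p$-cycles $(z_i)_{i\in\mathbb Z_p}$. It remains to solve
$$y_{i+1}-F_t(z_i,y_i)-b=0,\qquad i\in\mathbb Z_p, \tag{7}$$
for $y_i,b\in V$.

The system holds when all variables vanish. There, its derivative in $(y,b)$ is
$$(y,b)\longmapsto(y_{i+1}-Ay_i-b)_i,\qquad A=Dh_0(0)|_V.$$
On the Fourier mode $y_i=\zeta^iy$, with $\zeta^p=1\ne\zeta$, it acts by $\zeta I-A$. This is invertible by minimality of $j$. The variable $b$ covers the constant mode, so the derivative is surjective. The implicit function theorem solves (7) for all sufficiently small $t$ and $(z_i)$. The points $(z_i,y_i)$ form a $p$-cycle of $\tau_bh_t$. □

### C.3 Completion of the proofs

*Proof of Theorem 1.* By Lemma B.1, $K^\star(G)$ is the least nontrivial cycle length. Taking powers shows that this number and the right side of (2) are each prime or infinite. By Proposition B.5, one equals $2$ exactly when the other does. If neither does, Proposition C.4 shows that they agree. □

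*Proof of Corollary 1.* Suppose $K^\star(G)>2$, so that $-1$ is not an eigenvalue. By (F4) and Lemma C.1, $H$ is a connected Lie subgroup with solvable algebra $\mathfrak h$.

On each $U_j$, (F3) gives a common complex eigenvector with weight $\lambda:\mathfrak h\to\mathbb C$. Its real and imaginary parts span $U_j$. If $\dim U_j=1$, then $H_j$ is positive and $G_j$ is increasing. Otherwise $U_j\cong\mathbb C$ and $H_j=\exp\lambda(\mathfrak h)$. The real subspace $\lambda(\mathfrak h)$ omits $i$ and is not contained in $\mathbb R$, so it equals $\mathbb R(1+i\omega_j)$ with $\omega_j\ne0$. Such an $H_j$ permutes no pair of axes, so $G_j$ is affine by Lemma C.2.

Choose coordinates adapted to the $V_j$. Applying these descriptions to the maps $g_x$ gives the stated form. Conversely, in that form every Jacobian eigenvalue is positive or equals $e^{(1\pm i\omega_j)a}$. The only such value on the unit circle is $1$, so Theorem 1 gives $K^\star=\infty$. □

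## D PROOFS OF THE MARGIN CLASSIFICATION

**Proof roadmap.** We derive restrictions on $H$ from a margin, classify the groups satisfying them, and verify that the listed groups have margins independent of $K$.

### D.1 Necessity

**Lemma D.1.** *Suppose $G$ has a margin at every $K$, and put $\chi(A)=\log|\det A|$.*

*(a) There is a $C$ with $\min(\|A\|,\|A^{-1}\|)\le C$ for all $A\in H$.*

*(b) The only possible eigenvalue of modulus one in $H$ is $1$.*

*(c) The homomorphism $\chi$ is injective on $H$. Both $\|A\|$ and $\|A^{-1}\|$ are bounded on each set $\{A\in H:|\chi(A)|\le a\}$.*

*Proof.* Let $c$ be a Euclidean margin at $K=2$. For $A,A'\in H$ and nonzero $v,v'$, Lemma B.4 shows that for small $s$ the following are $G$-pairs:
$$x=(0,sv),\quad y=(0,sAv);\qquad x'=(0,sv'),\quad y'=(sAv,\ sAv+sA'v').$$
Applying (3) with $\pi$ the transposition gives
$$\max\{|v-v'|,\ |Av+A'v'|\}>c\min\{|v|,|Av|\}. \tag{8}$$

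(a) Put $C=\max(1,2/c)$ and suppose both norms exceed $C$. The singular value decomposition gives orthonormal pairs $e_1,e_2$ and $f_1,f_2$ with $Ae_1=\alpha f_1$ and $Ae_2=\gamma f_2$, where $\alpha>C$ and $\gamma<1/C$. Take $A'=A$, $v=e_2+e_1/\alpha$, and $v'=e_2-e_1/\alpha$. Then $|v|,|Av|\ge1$, while $|v-v'|=2/\alpha<c$ and $|Av+Av'|=2\gamma<c$. This contradicts (8).

(b) If $x$ were a nontrivial cycle of $g$, the pairs $(x,x)$ and $(x,g(x))$ would violate (3). So Theorem 1 excludes nontrivial roots of unity. Any remaining unit eigenvalue other than $1$ gives a plane on which $A$ is conjugate to an irrational rotation. There $A^mv$ comes arbitrarily close to $-v$. This contradicts (8) for the matrices $I,A^m$ and $v'=v$.

(c) Use (a) together with $\|A^{-1}\|\le\|A\|^{d-1}/|\det A|$ and the same inequality for $A^{-1}$. When $|\chi(A)|\le a$, both norms are at most $C^de^a$. If $\chi(A)=0$, all integer powers of $A$ are therefore bounded. So $A$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus one, and (b) gives $A=I$. □

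**Proposition D.2.** *Statement 1 of Theorem 2 implies statement 3.*

*Proof.* Suppose first that $\mathfrak n\ne0$. Since $\chi(e^{tB})=t\operatorname{tr}B$, injectivity of $\chi$ makes the trace injective on $\mathfrak n$. Hence $\mathfrak n=\mathbb RB$ with $\operatorname{tr}B=1$. As $\chi(N)=\mathbb R$, injectivity also gives $H=N$.

The map in (4) has the form $S(u,v)=\lambda(u)Bv$ with $\lambda\neq0$. Choose $u$ with $\lambda(u)=1$. Symmetry gives $Bv=\lambda(v)Bu$, so $B$ has rank one. Having trace one, it is a projection. In adapted coordinates every Jacobian is $\operatorname{diag}(I_{d-1},a)$ with $a>0$. Integration gives the monotone case.

Now suppose $\mathfrak n=0$. Then $G$ consists of all affine maps with linear part in $H$. By approximation, replacing $H$ with its closure in $GL_d(\mathbb R)$ preserves (3) with each margin halved. We may therefore assume that $H$ is closed.

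By Lemma D.1(c), $\chi$ is injective and proper. It is thus a topological isomorphism onto a closed subgroup of $\mathbb R$. If $H=\{I\}$, take $k=0$. Otherwise $H=\{A^t\}$ is a cyclic or continuous one-parameter group with $\chi(A)>0$.

As $t\to\infty$, we have $\|A^t\|\to\infty$, so Lemma D.1(a) bounds $\|A^{-t}\|$. Every eigenvalue of $A$ therefore has modulus at least one, and those of modulus one have no nontrivial Jordan blocks. By Lemma D.1(b), $A=I\oplus L$, with all eigenvalues of $L$ outside the closed unit disk.

In the continuous case, each $A^t$ commutes with $A$ and preserves this splitting. Its restriction to the first summand is periodic in $t$, so it has bounded powers. It is then the identity by Lemma D.1(b). This is the gain case. □

### D.2 Sufficiency

Write $\delta=\delta(x,y)$, and let $\eta$ be the left side of the inequality in (3). On $\mathbb R^{d-k}\times\mathbb R^k$, use the maximum of norms on the two factors. Write $x_r=(u_r,z_r)$ and $x'_r=(u'_r,z'_r)$.

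**Lemma D.3 (One monotone coordinate).** *In the monotone case, $4\eta<\delta$ implies $\pi=\mathrm{id}$.*

*Proof.* Let the two pairs use $(b,\phi)$ and $(\tilde b,\tilde\phi)$. We have $|u_r-u_{\pi r}+b-\tilde b|\le2\eta$. Averaging over $r$ gives $|b-\tilde b|\le2\eta$, so $|u_r-u_{\pi r}|\le4\eta$.

Suppose $\pi$ has a nontrivial cycle. Let $i$ minimize $z'_i$ on that cycle, and put $j=\pi^{-1}i\ne i$. Then
$$z_i\le z'_i+\eta\le z'_j+\eta\le z_j+2\eta,$$
$$\phi(z_j)\le\tilde\phi(z'_i)+\eta\le\tilde\phi(z'_{\pi i})+\eta\le\phi(z_i)+2\eta.$$
If $z_j\le z_i$, the first line gives $|x_i-x_j|\le4\eta$. Otherwise the second gives $|y_i-y_j|\le4\eta$. Both contradict $4\eta<\delta$. □

**Lemma D.4 (One gain).** *In the gain case, there is a $C_1$ depending only on the group such that $4(1+C_1)\eta<\delta$ implies $\pi=\mathrm{id}$.*

*Proof.* Choose $a>0$ with $e^a$ below every eigenvalue modulus of $L$. Use the norm $|z|=\sup_{s\ge0}e^{as}|L^{-s}z|_2$, where $s$ ranges over the allowed exponents. For these $s$,
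$$\|L^{-s}\|\le e^{-as},\qquad\|I-L^{-s}\|\le C_1(1-e^{-as}). \tag{9}$$
The second bound holds for some $C_1$ because its left side is at most $2$, and is $O(s)$ near $0$.

Put $A^t=I\oplus L^t$, and let the pairs use exponents $t,t'$. We may assume $\max(t,t')\ge0$, since exchanging the two rows negates both exponents and, after relabeling, inverts $\pi$. Apply the nonexpanding map $A^{-\max(t,t')}$ to $y_r-y'_{\pi r}$, and replace $x'$ by $x$. With $s=|t-t'|$, this gives a vector $b$ and $\nu\in\{\pi,\pi^{-1}\}$ such that
$$|x_r-A^{-s}x_{\nu r}-b|\le2\eta\quad\text{for all }r. \tag{10}$$

Let $D$ be the diameter of $\{z_r\}$ and $\bar x$ the mean of the $x_r$. By (10), $D\le e^{-as}D+4\eta$. Hence (9) gives
$$|(I-A^{-s})(x_{\nu r}-\bar x)|\le C_1(1-e^{-as})D\le4C_1\eta.$$
Subtracting the average of the vectors in (10) gives
$$|(x_r-\bar x)-A^{-s}(x_{\nu r}-\bar x)|\le4\eta.$$
Thus $|x_r-x_{\nu r}|\le4(1+C_1)\eta<\delta$, and $\nu=\mathrm{id}$. □

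*Proof of Theorem 2.* Proposition D.2 proves $1\Rightarrow3$. Lemmas D.3 and D.4 prove $3\Rightarrow2$, since subgroups inherit margins. The implication $2\Rightarrow1$ is immediate. □

*Proof of Corollary 2.* By Gaussian concentration, with probability at least $1-\epsilon$, all $2K$ sample means have error less than
$$\eta=\sigma\big(\sqrt d+\sqrt{2\log(2K/\epsilon)}\big)/\sqrt T.$$
Return the first correspondence, in a fixed ordering, for which some $G$-pair fits all means with error less than $\eta$. On this event the truth fits, and every other fit is within $2\eta$ of it. The stated sample size gives $2\eta\le c\rho\sigma\le c\delta$. So (3) forces the correct correspondence.

If $G$ is not listed, it has no margin at some $K$. For each $c<1/4$, choose pairs violating (3), and set $\sigma=\delta(x,y)/(2\rho)$. Both pairs have separation at least $\rho\sigma$. Give the groups with local label $r$ the means $(x_r,y_r)$ in one model and $(x'_r,y'_{\pi r})$ in the other. The two models have different correspondences, and their Kullback–Leibler divergence is at most $4KTc^2\rho^2$. By Pinsker's inequality, their total variation distance tends to zero as $c\to0$. The two-point testing bound gives $\mathcal R\ge1/2$. □

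## E IDENTIFICATION BOUNDARIES AND COUNTEREXAMPLES

**Verification of Table 1.** The first five groups have only positive Jacobian eigenvalues, so Theorem 1 applies. The first three are listed in Theorem 2. Each remaining group has a nonidentity Jacobian with determinant of modulus one, so Lemma D.1(c) rules out a margin at every $K$.

For the congruence group, we use the classical Minkowski–Serre argument. If a root of unity $\zeta$ is an eigenvalue, then $(\zeta-1)/3$ is an algebraic integer. All its conjugates have modulus below one, so it is zero. This group contains every $I+3E_{ij}$ with $i\ne j$ and is therefore irreducible. Thus Corollary 1 needs connectedness.

For cyclic shifts, the $d$th power of every Jacobian is positive diagonal. The order of any root-of-unity eigenvalue therefore divides $d$, and the shift itself has all $d$th roots as eigenvalues. In particular, every prime occurs as $K^\star$. Rigid motions include a half-turn.

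**Counterexample 1 (A single map).** Choose a smooth $\phi$ with $\phi(0)=5/2$, $\phi(1)=3$, $\phi(3)=1/2$, and $\phi'>-3/2$. This is possible because the successive secant slopes are $1/2$ and $-5/4$. The Hénon-type diffeomorphism
$$g(x,y)=(y,\ \phi(y)-x/2)$$
has the cycle $(0,1)\to(1,3)\to(3,0)\to(0,1)$. Its Jacobian eigenvalues solve $\lambda^2-\phi'(y)\lambda+\frac12=0$. Nonreal solutions have modulus $1/\sqrt2$, and $-1$ is never a solution. The criterion in Theorem 1 must therefore be checked on the whole group, not only on generators.

**Counterexample 2 (Missing translations).** The group generated by $(x,y)\mapsto(x+1,-y)$ has Jacobian eigenvalue $-1$ and no nontrivial cycle. The equivalence between eigenvalues and cycles therefore fails without the translation hypothesis.
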